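# Backward stable solution of square complex polynomial systems in randomized polynomial time by iterative regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ polynomial equations of degree at most $d$ in $n$ complex unknowns, with no regularity assumption on the solutions. An approximate, iteratively regularized Newton-type method with a random test function and an extrapolation step is constructed. For every system with normalized coefficients it reaches the backward error $\varepsilon$ in an expected number of operations that is polynomial in $n$, $d$, and $\log(1/\varepsilon)$. No source condition, condition number, or averaging over the input is involved. For integer coefficients the bit complexity is polynomial in these quantities and the input length. If such a system has no zeros at infinity and its zeros have multiplicity at most $\nu$, the method approximates a randomly distributed exact zero with high probability, at a cost that is also polynomial in $\nu$.

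**Key words:** polynomial system, ill-posedness, iterative regularization, approximate Newton-type methods, continuation, worst-case complexity.

## 1. INTRODUCTION

Many computational problems lead to a nonlinear equation

$$F(x)=0 \tag{1}$$

whose derivative is singular, or nearly singular, at the solution. In this paper $F=(F_1,\dots,F_n)$ consists of complex polynomials in $n$ unknowns, of degrees at most $d_1,\dots,d_n$, and $d=\max d_i$. The zeros may be multiple, clustered, or non-isolated, and they may lie at infinity. Therefore we first seek a generalized solution, namely a point $x\in\mathbb C^n$ with

$$|F_i(x)|\le\varepsilon\max(1,\|x\|)^{d_i},\qquad i=1,\dots,n. \tag{2}$$

Here and below $\|\cdot\|$ is the maximum norm or the operator norm induced by it. Condition (2) bounds the backward error: $x$ becomes an exact zero when one coefficient of each $F_i$ is changed by at most $\varepsilon$. Equivalently, the homogenized system has residual at most $\varepsilon$ at the unit vector proportional to $(1,x)$.

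Iterative regularization is a standard way of treating singular equations, see the monographs [3,14] and the paper [13]. Kangro, Kangro, and Vaarmann [15] studied the methods

$$x_{k+1}=x_k-\varepsilon_kD_k\left[F'^*(x_k)F(x_k)+\alpha_k(x_k-u_0)\right],\qquad \alpha_k=c\beta^k,$$

where $D_k$ approximates the inverse of $F'^*(x_k)F'(x_k)+\alpha_kI$. They proved geometric convergence with a ratio that does not involve the inverse of $F'(x^*)$. The price is a source condition on the test function: $x^*-u_0=F'^*(x^*)F'(x^*)v$ with a small $v$. At a singular zero of a finite system this confines $u_0$ to a proper affine subspace through the unknown solution. How to choose the test function is left open in [15].

Continuation methods need no such information, but their known cost depends on conditioning. Smale's 17th problem asked for a method that is polynomial on average over random systems. It was solved in [4,7,17], and sharper or more structured average bounds were obtained in [2,8,18]. For an individual system, the bound of [7] is quadratic in the largest condition number of its zeros. After a random perturbation of the input of size $\varepsilon$, the bound of [7] is proportional to $1/\varepsilon$. Continuation paths whose cost is logarithmic in the condition number exist [5,21], but their construction uses the zero that is sought. Worst-case methods such as [9,20] have a cost that is at least proportional to the Bézout number $d_1\cdots d_n$, which is $2^n$ for quadratic equations.

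In contrast to these works, we obtain a bound that holds for every system and is polynomial in $n$, $d$, and $\log(1/\varepsilon)$ once the coefficients are normalized (Theorem 1). Only the test function and the argument of the complex regularization parameter are random. For Gaussian integer coefficients we also bound the distance to an exact zero, provided that the zero being approached is finite, isolated, and of bounded multiplicity (Theorem 2). In particular, for every such system with $d_1\cdots d_n$ simple zeros, an approximate zero in Smale's sense can be found with high probability in polynomial time on a Turing machine. To our knowledge, neither result was known even for quadratic equations.

The reason for the bound is a counting argument. The regularized equation has exponentially many singular parameter values, but their number exceeds the number of solutions only by a polynomial factor. Counted with multiplicity, each singular value affects at most two solutions. Hence most solutions are holomorphic in a sector of inverse polynomial angle. Along such a solution, extrapolation of order $m$ gains a number of correct digits proportional to $m$, and so ill-conditioning enters only through its logarithm.

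Several ingredients are borrowed. The regularized equation is the total-degree homotopy [12,23], and a related perturbation was analysed by resultants in [9]. Following a uniformly random zero is the idea of Beltrán and Pardo [4]. For one polynomial in one variable, the cost of path lifting was related to the position of the critical values in [16,22], and high-order steps were used in [22]. Predictors guided by the nearest singularity are used in practice [24]. The counting of unramified branches together with an area estimate comes from complex dynamics [6,19]. The arithmetic step in Theorem 2 is in the spirit of aggregate separation bounds [11]. Our purpose is to establish polynomiality, and the exponents are not optimized.

## 2. METHOD AND CONVERGENCE THEOREMS

Let all $d_i\ge1$, and let $K\ge1$ be a bound for the sum of the moduli of the coefficients of each $F_i$. We regularize (1) by

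$$H_\alpha(x):=F(x)+\alpha G(x)=0,\qquad G_i(x)=x_i^{d_i}-1,\qquad\alpha\in\mathbb C. \tag{3}$$

A *test function* is any zero $u$ of $G$. Thus $G_i(x)=x_i^{d_i}-u_i^{d_i}$, and for linear equations the regularizing term is the usual $\alpha(x-u)$.

To shorten the statements, we introduce the constants

$$B=\prod_{i=1}^nd_i,\qquad \ell=1+\sum_{i=1}^n(d_i-1),\qquad q=n+\ell\sum_{i=1}^n\frac1{d_i},\qquad A=16dK .$$

There are $B$ test functions. We have $2n\le q\le n+n^2d$, and $q\le n+n^2$ if the degrees are equal.

The method has two integer parameters,

$$L\ge4q,\qquad T\ge\log(nA), \tag{4}$$

which control reliability and accuracy, respectively. Note that $L\ge8$ and $T\ge3$. Put

$$m=15dLT,\qquad h=\frac1{6Lm},\qquad\beta=e^{-h},\qquad N=\frac Th=90dL^2T^2 .$$

Choose the test function $u$ and an angle $\theta\in\{2\pi j/L:\ 0\le j<L\}$ uniformly and independently, and let

$$\alpha_k=Ae^{\mathrm i\theta}\beta^k,\qquad k=1-m,\dots,N .$$

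For $k=1-m,\dots,0$, the starting value $x_k$ is obtained from $u$ by $2m$ iterations of

$$x\mapsto x-[\alpha G'(u)]^{-1}H_\alpha(x),\qquad\alpha=\alpha_k. \tag{5}$$

For $k=1,\dots,N$, we extrapolate and take one approximate Newton step:

$$v_k=\sum_{j=1}^m(-1)^{j-1}\binom mjx_{k-j},\qquad x_k=v_k-D_k\left[F(v_k)+\alpha_kG(v_k)\right]. \tag{6}$$

Here $D_k$ is any matrix with

$$\|I-D_kM_k\|\le4^{-m},\qquad M_k=F'(v_k)+\alpha_kG'(v_k). \tag{7}$$

If $M_k$ is singular, the run fails. Every iterate in (5) and every $x_k$ in (6) may contain an additional error of norm at most $16^{-m}$. A run uses $N+2m^2\le540\,d^2L^2T^2$ values of $F$ and $N$ values of $F'$.

**Theorem 1.** *Let $F$ be any system as above and let (4) hold. With probability at least $1-4q/L$ the method (5)–(7) is well defined and*

$$|F_i(x_k)|\le3A\beta^k\max(1,\|x_k\|)^{d_i},\qquad i=1,\dots,n,\quad k=0,\dots,N. \tag{8}$$

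*In this case $x_N$ satisfies (2) with $\varepsilon=3Ae^{-T}$.*

**Remark 1.** Given $\varepsilon\in(0,1)$, take $L=\lceil8q\rceil$ and $T=\lceil\log(3nA/\varepsilon)\rceil$, and repeat the run until (2) holds. On average at most two runs are needed. The expected number of evaluations is $O(n^4d^4\log^2(nA/\varepsilon))$, and it is $O(n^4d^2\log^2(nA/\varepsilon))$ for equal degrees. The method uses $F$ only through the values of $F$ and $F'$.

To discuss exact zeros, we define the limit of the regularized solution. It is shown below that, apart from finitely many *exceptional* values of $\alpha$, equation (3) has exactly $B$ solutions, all simple. For $|\alpha|\ge A$ one of them, $x_u(\alpha)$, lies near each $u$. Continue $x_u$ towards $\alpha=0$ along the ray $\arg\alpha=\theta$, bypassing exceptional values along small semicircles on a fixed side. This algebraic function has a limit

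$$x^*=x^*(\theta,u)\in\mathbb C^n\cup\{\infty\}.$$

An isolated zero of $F$ of multiplicity $\mu$ splits into $\mu$ solutions of (3) for small $\alpha\ne0$. Hence $x^*$ equals this zero with probability exactly $\mu/B$.

**Theorem 2.** *Let the coefficients of $F$ be Gaussian integers. Let $\nu\ge1$, $0<\varepsilon<1$, $L\ge4q$, and*

$$T\ge4\nu^2L^2\log A+\nu\log(8/\varepsilon). \tag{9}$$

*Outside an event of probability at most $10q/L$, the following holds. If $x^*$ is an isolated zero of $F$ of multiplicity at most $\nu$, then*

$$\|x_N-x^*\|\le\varepsilon .$$

*If, moreover, $\nu=1$ and $\varepsilon\le\frac12A^{-3dL^2}$, then the ordinary Newton iterates $y_j$ for (1) with $y_0=x_N$ satisfy*

$$\|y_j-x^*\|\le2^{1-2^j}\|y_0-x^*\|,\qquad j=0,1,\dots. \tag{10}$$

**Corollary.** *Let $F$ be given by a list of monomials with Gaussian integer coefficients, of total bit length $S$. A probabilistic Turing machine can do the following.*

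(a) *For every $F$, it finds a point satisfying (2) in expected time polynomial in $S$, $n$, $d$, and $\log(1/\varepsilon)$.*

(b) *If $F$ has $B$ isolated zeros in $\mathbb C^n$, counted with multiplicity, and each has multiplicity at most $\nu$, it finds with probability at least $1-\eta$ a point within distance $\varepsilon$ of a zero. The expected time is polynomial in $S$, $n$, $d$, $\nu$, $1/\eta$, and $\log(1/\varepsilon)$. For $\nu=1$ the point can also be required to satisfy (10).*

The proofs rest on three lemmas. With a simple solution $x$ of (3) we associate the vector

$$W=\left(1,\ x,\ H_\alpha'(x)^{-1}\right)\in\mathbb C^{1+n+n^2}.$$

Its Euclidean norm is denoted by $|W|$, and $\psi=\log|W|\ge0$. A *zero at infinity* is a common nontrivial zero of the homogeneous parts of degrees $d_1,\dots,d_n$, which we call the leading forms.

**Lemma 1.** *Let $|\alpha|\ge A$. The mapping (5) is a contraction with ratio $1/4$ on the ball $\|x-u\|\le1/(8d)$, and it maps this ball into the concentric ball of radius $3/(32d)$. Its fixed points $x_u(\alpha)$, for the $B$ choices of $u$, are all the zeros of $H_\alpha$. They are simple and satisfy $|W|\le2\sqrt n$. There are no zeros at infinity.*

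*Proof.* The matrix $G'(u)$ is diagonal, with entries of modulus $d_i$. In the ball we have

$$\|I-G'(u)^{-1}G'(x)\|\le e^{1/8}-1,\qquad\|G'(u)^{-1}F'(x)\|\le e^{1/8}K .$$

So the derivative of (5) has norm at most $e^{1/8}-1+e^{1/8}/16<1/4$. The centre $u$ is moved by at most $K/A=1/(16d)$. This proves the first statement. It also gives $\|H_\alpha'(x)^{-1}\|\le4/(3|\alpha|)\le1$ and $\|x\|\le9/8$ in the ball, whence $|W|^2\le4n$.

If $|x_i|=\|x\|=1$, the $i$th leading form of $H_\alpha$ has modulus at least $|\alpha|-K>0$. Thus there are no zeros at infinity, and by Bézout's theorem there are $B$ zeros. Distinct test functions are at distance at least $4/d$, so the fixed points are distinct and exhaust the zeros. ∎

We recall the basic properties of resultants [10, Chapter 3]. Let $H=(H_1,\dots,H_n)$ have degrees at most $d_1,\dots,d_n$, and let $g$ have degree at most $j$, where $j\ge1$. Denote by $\operatorname{Res}_j(H,g)$ the resultant of their homogenizations to these degrees. It is an integer polynomial in the coefficients, homogeneous of degree $jB/d_i$ in those of $H_i$ and of degree $B$ in those of $g$. It vanishes exactly when the homogenizations have a common projective zero. If the resultant $\rho$ of the leading forms of $H$ is not zero, then $H$ has $B$ zeros, counted with multiplicity, and Poisson's formula holds:

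$$\operatorname{Res}_j(H,g)=\pm\rho^{\,j}\prod_{H(x)=0}g(x). \tag{11}$$

For $H=G$ we have $\rho=1$.

The Jacobian determinant $J=\det H_\alpha'(x)$ has degree at most $\ell-1$ in $x$ and at most $n$ in $\alpha$. Define

$$\Delta(\alpha)=\operatorname{Res}_\ell(H_\alpha,J).$$

Its degree is at most $\sum_i\ell B/d_i+nB=qB$. The coefficient of $\alpha^{qB}$ is $\operatorname{Res}_\ell(G,\det G')$, and $|\det G'(u)|=B$ for every $u$. Therefore, by (11),

$$\deg\Delta=qB,\qquad\text{and the leading coefficient of }\Delta\text{ has modulus }B^B. \tag{12}$$

The homogenization of $J$ to degree $\ell$ vanishes on the hyperplane at infinity. Hence $\Delta(\alpha)=0$ exactly when $H_\alpha$ has a singular zero or a zero at infinity. These are the exceptional values, and by Lemma 1 they lie in $|\alpha|<A$. Let $o(b)$ denote the order of $\Delta$ at $b$.

Over the other values of $\alpha$, the solutions of (3) form an unramified algebraic covering with $B$ sheets. A *branch* is a local holomorphic solution $x(\alpha)$ together with its vector $W(\alpha)$. The covering extends to a compact, possibly disconnected, Riemann surface $\mathcal C$ on which $\alpha$ and $W$ are meromorphic. Let $c_p$ be the ramification index of $\alpha$ at $p\in\mathcal C$. The order of a pole of a vector function is the largest order among its components. A branch defined near $b$ is *regular at $b$* if $W$ extends holomorphically to a full disc around $b$.

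**Lemma 2.** (a) *The orders of the poles of $W$ over a point $b\in\mathbb C$ add up to at most $o(b)$. In total, $W$ has at most $qB$ poles on $\mathcal C$, counted with their orders.*

(b) *At most $2o(b)$ of the $B$ branches near $b$ are not regular at $b$.*

(c) *If an open convex set $\Omega\subset\mathbb C$ contains $k$ zeros of $\Delta$, counted with multiplicity, then at least $B-2k$ branches are holomorphic in the whole of $\Omega$.*

*Proof.* (a) Let $p$ run over the points above $b$, and let $\pi_p\ge0$ be the order of the pole of $x$ at $p$. For a generic polynomial $g$ of degree one, $\operatorname{ord}_pg(x)=-\pi_p$. Since $\operatorname{Res}_1(H_\alpha,g)$ is a polynomial in $\alpha$, formula (11) gives $\sum_p\pi_p\le\operatorname{ord}_b\rho$. Put

$$\kappa_p=\ell\pi_p+\operatorname{ord}_pJ .$$

As $J$ has degree at most $\ell-1$ in $x$, we have $\kappa_p\ge\pi_p\ge0$. Applying (11) to $J$, we obtain

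$$\sum_p\kappa_p\le\ell\operatorname{ord}_b\rho+\sum_p\operatorname{ord}_pJ=o(b). \tag{13}$$

The components of $JW=(J,Jx,\operatorname{adj}H_\alpha')$ are polynomials in $(x,\alpha)$ of degree at most $\ell$ in $x$. So the pole of $W$ at $p$ has order at most $\kappa_p$. By Lemma 1 there are no poles over $\alpha=\infty$. Now (a) follows from (12) and (13).

Next we show that, for any given system, (b) implies (c). Choose a non-exceptional point $a\in\Omega$ that is not collinear with two exceptional values. For each exceptional $b\in\Omega$, discard those branches at $a$ whose continuation along the segment $[a,b)$ is not regular at $b$. At most $2k$ branches are discarded. Each remaining branch continues along every segment in $\Omega$ that starts at $a$, and hence defines a holomorphic function in $\Omega$.

We first prove (b) under two additional assumptions:

1. the matrix $(H_\alpha'(x),G(x))$ has rank $n$ at all solutions $(x,\alpha)$ of (3);
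2. for every $\alpha\in\mathbb C$, each zero of $H_\alpha$ at infinity is a simple zero of the homogenized system.

Both hold for almost every $F$. The first follows from Sard's theorem by varying the constant terms of $F$. For the second, the pairs formed by a value $\alpha$ and a point at infinity make up a variety of dimension $n$. For each pair, the systems having a non-simple zero there form a set of codimension at least $n+1$.

Let $p$ lie above $b$. If $\pi_p>0$, then $x$ tends to a simple projective zero, so $c_p=1\le\kappa_p$. If $\pi_p=0$, then near $p$ the surface $\mathcal C$ coincides with the smooth curve (3). The vector $(-(\operatorname{adj}H_\alpha')G,\ J)$ is tangent to this curve. It does not vanish, because its components are, up to sign, the maximal minors of $(H_\alpha',G)$. Consequently $c_p-1=\operatorname{ord}_p d\alpha=\operatorname{ord}_pJ=\kappa_p$. If $\kappa_p=0$, the branch through $p$ is regular, and otherwise $c_p\le2\kappa_p$. Since $p$ accounts for $c_p$ branches, (13) gives (b). Thus (b) and (c) hold for almost every $F$.

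For an arbitrary $F$, take systems $F^{(j)}\to F$ that satisfy the two assumptions. Let $U$ be a disc around $b$ whose closure contains no other exceptional value of $F$. For large $j$, the polynomial $\Delta^{(j)}$ has $o(b)$ zeros in $U$ and none on $\partial U$. Hence at least $B-2o(b)$ branches $W^{(j)}$ are holomorphic on $\overline U$.

Simple zeros depend continuously on the coefficients, so these branches are uniformly bounded on $\partial U$, and therefore in $U$. Along a subsequence they converge to holomorphic branches for $F$ in $U$. The limits are distinct, because at a fixed non-exceptional point of $U$ the $B$ zeros converge to $B$ distinct zeros. This proves (b), and with it (c), in general. ∎

Put $r=\pi/(2L)$ and

$$Q_s=\{z\in\mathbb C:\ -s\le\operatorname{Re}z\le T+s,\ |\operatorname{Im}z|\le s\}.$$

For a pair $(\theta,u)$, we regard the branch $x_u$ as a function of the variable $z$ defined by $\alpha=Ae^{\mathrm i\theta-z}$. The pair is called *good* if $W$ extends holomorphically to the strip $|\operatorname{Im}z|<2r$ and

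$$|W(z)|\le e^{(2L+1)T},\qquad z\in Q_r. \tag{14}$$

**Lemma 3.** *At most $4qB$ of the $LB$ pairs $(\theta,u)$ are not good.*

*Proof.* The strips correspond to the $L$ disjoint convex sectors $|\arg\alpha-\theta|<\pi/L$. Together these contain at most $qB$ zeros of $\Delta$. By Lemma 2(c), the holomorphic extension fails for at most $2qB$ pairs. The remaining pairs parametrize disjoint open subsets of $\mathcal C$.

The function $\psi$ is smooth and subharmonic on $\mathcal C$ outside the poles of $W$. Near a pole of order $k$, with local coordinate $w$, it equals $-k\log|w|$ plus a smooth function. For a regular value $t$ of $\psi$, apply Green's formula to the set $\{\psi>t\}$ with small discs around the poles removed. Together with Lemma 2(a), this gives

$$\int_{\{\psi=t\}}|\nabla\psi|\le2\pi qB .$$

Let $\lambda=2LT$, and let $\chi$ be the indicator function of $\{T<\psi<T+\lambda\}$. By the coarea formula,

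$$\iint_{\mathcal C}\chi\,|\nabla\psi|^2\le2\pi qB\lambda. \tag{15}$$

Both integrals are conformally invariant, so they may be computed in the coordinate $z$.

Suppose that a pair admits the extension but violates (14), and let $r<s<2r$. By the maximum principle, $\psi>T+\lambda$ at some point of $\partial Q_s$. On the left side of $Q_s$, Lemma 1 gives $\psi\le\log(2\sqrt n)\le T$. Hence $\int_{\partial Q_s}\chi|\nabla\psi|\ge2\lambda$. The length of $\partial Q_s$ is $2T+8s\le4T$, so the Cauchy–Schwarz inequality yields

$$\int_{\partial Q_s}\chi\,|\nabla\psi|^2\ge\frac{\lambda^2}T .$$

Integrating over $s$, we see that this pair contributes at least $r\lambda^2/T=\pi\lambda$ to (15). Thus there are at most $2qB$ such pairs. ∎

We shall also use the standard estimate for a Newton step. Let $H(\xi)=0$, $\Lambda\ge1$, and

$$\|H'(\xi)^{-1}\|\sup_{\|x-\xi\|\le1}\|H''(x)\|\le\Lambda .$$

If $\|v-\xi\|\le1/(2\Lambda)$, the Neumann series and Taylor's formula give

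$$\|H'(v)^{-1}\|\le2\|H'(\xi)^{-1}\|,\qquad\|v-H'(v)^{-1}H(v)-\xi\|\le\Lambda\|v-\xi\|^2. \tag{16}$$

*Proof of Theorem 1.* By Lemma 3, the pair $(\theta,u)$ is good with probability at least $1-4q/L$. Fix a good pair, let $x(z)$ be its branch, and denote $\xi_k=x(kh)$. Then $H_{\alpha_k}(\xi_k)=0$.

Put $R=e^{3LT}$ and $\Lambda=R^{d+2}$. By (14) and (4),

$$1+\|x(z)\|\le R,\qquad\|H_\alpha'(x(z))^{-1}\|\le R,\qquad z\in Q_r .$$

For $|\alpha|\le A$ and $\|x\|\le R$, both $\|H_\alpha'(x)\|$ and $\|H_\alpha''(x)\|$ are at most $2d^2AR^d\le R^{d+1}$. Hence (16) applies at $\xi_k$, $0\le k\le N$, with this $\Lambda$. Since $\Lambda\le e^{9dLT}$ and $m=15dLT$, we have

$$9\Lambda\le2^m. \tag{17}$$

We prove by induction that

$$\|x_k-\xi_k\|\le8^{-m},\qquad k=1-m,\dots,N. \tag{18}$$

For $k\le0$ we use Lemma 1. As $16^{-m}\le1/(32d)$, the perturbed iterates of (5) stay in the ball. After $2m$ iterations their error is at most $\frac14\,4^{-2m}+\frac43\,16^{-m}\le8^{-m}$.

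Let $k\ge1$, and assume (18) for all smaller indices. The $m$th backward difference of the exact values is

$$\sum_{j=0}^m(-1)^j\binom mj\xi_{k-j}=\int_{[0,h]^m}x^{(m)}(kh-s_1-\dots-s_m)\,ds_1\cdots ds_m .$$

We have $mh=1/(6L)$, and so $r\ge9mh$. Thus the disc of radius $8mh$ around any point of $[-mh,T]$ lies in $Q_r$. By Cauchy's estimate and (17), the difference has norm at most

$$\frac{h^m\,m!\,R}{(8mh)^m}\le8^{-m}R\le4^{-m}.$$

The moduli of the weights in (6) add up to less than $2^m$. Therefore

$$\tau:=\|v_k-\xi_k\|\le2^m8^{-m}+4^{-m}=2\cdot4^{-m}\le\frac1{2\Lambda}.$$

By (16), the matrix $M_k$ is invertible. The exact Newton correction $g_k=M_k^{-1}H_{\alpha_k}(v_k)$ satisfies $\|v_k-g_k-\xi_k\|\le\Lambda\tau^2$, and hence $\|g_k\|\le2\tau$. The correction used in (6) is $D_kM_kg_k$. On account of (7), (17), and the permitted additional error,

$$\|x_k-\xi_k\|\le\Lambda\tau^2+2\tau\,4^{-m}+16^{-m}\le(4\Lambda+5)16^{-m}\le8^{-m}.$$

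This proves (18).

For $0\le k\le N$ it follows that

$$\|H_{\alpha_k}(x_k)\|\le R^{d+1}8^{-m}\le e^{-T}\le|\alpha_k| .$$

Finally, $F=H_{\alpha_k}-\alpha_kG$ and $|G_i(x)|\le2\max(1,\|x\|)^{d_i}$. This gives (8). ∎

**Remark 2.** For arbitrary complex coefficients, the cost of approximating a simple zero depends only on the logarithm of its condition number. Let the pair be good, and let $x^*$ be simple, with $1+\|x^*\|\le\kappa$ and $\|F'(x^*)^{-1}\|\le\kappa$. Put $\Gamma=d^2K\kappa^{d+1}$, and let $\varepsilon\le1/(4\Gamma)$ and $|\alpha|\le\varepsilon/(4\Gamma)$. The mapping $x\mapsto x-F'(x^*)^{-1}H_\alpha(x)$ contracts the ball $\|x-x^*\|\le\varepsilon$ with ratio $1/2$ and moves its centre by at most $\varepsilon/2$. Its fixed point is the branch that tends to $x^*$. By (18), the choice $T\ge\log(4nA\Gamma/\varepsilon)$ gives $\|x_N-x^*\|\le2\varepsilon$.

*Proof of Theorem 2.* Condition (9) implies the bound on $T$ in (4). Put $T_0=\nu L\log A$ and $a_0=Ae^{-T_0}$.

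We first count the exceptional values near the origin. The coefficients of $\Delta$ are Gaussian integers, so the lowest nonzero one has modulus at least one. By (12), this means that $B^B\prod_{b\ne0}|b|^{o(b)}\ge1$. Since $\log B\le n\log d\le q\log A$, we get

$$\sum_{b\ne0}o(b)\log\frac A{|b|}\le B\log B+qB\log A\le2qB\log A .$$

All terms on the left are nonnegative. Hence

$$\sum_{0<|b|\le a_0}o(b)\le\frac{2qB\log A}{T_0}=\frac{2qB}{\nu L}. \tag{19}$$

The continuation that defines $x^*$ ends at a point $p\in\mathcal C$ above $\alpha=0$, and each such point occurs with probability $c_p/B$. Near $p$, use the coordinate $w$ with $\alpha=w^{c_p}$, and put $w_p=a_0^{1/c_p}$. We call $p$ *free* if $W$ extends holomorphically to $0<|w|\le w_p$.

If $p$ is not free, the continuation of $W$ along some ray from $w=0$ meets a first singular point. This gives an exceptional value $b$ with $0<|b|\le a_0$, and a branch on the segment $(0,b)$ that is not regular at $b$. The value $b$ and the branch near $b$ determine $p$, by continuation back along the segment. By Lemma 2(b) and (19), at most $4qB/(\nu L)$ points are not free. So the probability of ending at a non-free point with $c_p\le\nu$ is at most $4q/L$.

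Next we bound the branches at the free points. Let $\Psi(\alpha)$ be the sum of $\psi$ over the $B$ branches. The function $\Psi+\log|\Delta|$ is subharmonic outside the exceptional values. By Lemma 2(a) it is bounded above near them, so it extends subharmonically to $\mathbb C$. Its mean over the circle $|\alpha|=a_0$ is therefore at most its mean over $|\alpha|=A$. By Jensen's formula, the means of $\log|\Delta|$ over these circles differ by at most $qBT_0$. Using Lemma 1, we conclude that the mean of $\Psi$ over $|\alpha|=a_0$ is at most

$$B\log(2\sqrt n)+qBT_0\le2qBT_0 .$$

For a free $p$, let $\psi_p$ be the mean of $\psi$ over $|w|=w_p$. As $\psi\ge0$, we have $\sum_pc_p\psi_p\le2qBT_0$. Hence the probability of ending at a free point with $\psi_p>LT_0$ is at most $2q/L$.

Exclude these two events and the event that $(\theta,u)$ is not good. Their total probability is at most $10q/L$. Suppose now that $x^*$ is an isolated zero of multiplicity at most $\nu$. Then $c_p\le\nu$, so $p$ is free and $\psi_p\le LT_0$.

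The function $x(w)$ is holomorphic in $|w|\le w_p$, and $x(0)=x^*$. The nonnegative subharmonic function $\log^+\|x(w)\|$ does not exceed $\psi$. By the Poisson inequality it is at most $3LT_0$ for $|w|\le w_p/2$. The Schwarz lemma gives

$$\|x(w)-x^*\|\le4e^{3LT_0}\,\frac{|w|}{w_p},\qquad|w|\le w_p/2 .$$

The point $\xi_N$ is the value of $x(w)$ at a point with

$$\frac{|w|}{w_p}=e^{-(T-T_0)/c_p}\le e^{-(T-T_0)/\nu}\le\frac\varepsilon8\,e^{-3LT_0},$$

where we used (9). Thus $\|\xi_N-x^*\|\le\varepsilon/2$. Since $8^{-m}\le e^{-T}\le\varepsilon/8$, the first assertion follows from (18).

If $\nu=1$, then $x^*$ is simple, and the whole vector $W$ is holomorphic at $w=0$. So $|W(0)|\le e^{\psi_p}\le e^{LT_0}$, and

$$\|F'(x^*)^{-1}\|\sup_{\|x-x^*\|\le1}\|F''(x)\|\le\sqrt n\,e^{LT_0}\,d^2K\left(2e^{LT_0}\right)^d\le e^{3dLT_0}=A^{3dL^2}.$$

Repeated application of (16) with $\Lambda=A^{3dL^2}$ gives (10). ∎

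*Proof of the Corollary.* We may take an integer $K$ with $\log K=O(S)$. For (a), choose $L$ and $T$ as in Remark 1. For (b), take $L=\lceil10q/\eta\rceil$ and choose $T$ by (9), first decreasing $\varepsilon$ if (10) is required. In case (b), the limit $x^*$ is always an isolated zero of multiplicity at most $\nu$. In both cases $m$ and $N$ are polynomial in the stated quantities. It remains to bound the cost of a step.

Compute $\alpha_k$ and $u$ with error at most $2^{-6m}$. Perform each step in exact rational arithmetic with these values, taking for $D_k$ the exact inverse of the resulting matrix. Round each iterate to $4m+2$ binary places. Abandon the run if a matrix is singular or an iterate has norm greater than $2^m$. Then all numbers have polynomial length, and each step takes polynomial time.

For a good pair, the induction in the proof of Theorem 1 gives $\|M_k^{-1}\|\le2R$ and $\|G(v_k)\|,\|G'(v_k)\|\le R^{d+1}$. The rounding of $\alpha_k$ therefore leaves $\|D_k\|\le4R$. It contributes at most $4\Lambda2^{-6m}\le2^{-5m}$ both to $\|I-D_kM_k\|$ and to the error in $x_k$. In (5), the rounding of $\alpha_k$ and $u$ also contributes less than $2^{-5m}$. So all errors are within the permitted bounds, and the run is not abandoned. For rational $\varepsilon$, condition (2) can be checked exactly after squaring. ∎

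## 3. TEST PROBLEMS

We illustrate the scope of the theorems on three problems. They are treated analytically, and no computations are reported.

The first is the Powell singular function, which was used in [15]. After removing constant factors from the equations, it reads

$$F(x)=\left(x_1+10x_2,\ \ x_3-x_4,\ \ (x_2-2x_3)^2,\ \ (x_1-x_4)^2\right).$$

Here $B=4$, $q=13$, and $K=11$. The components are homogeneous and vanish together only at the origin. Hence the origin has multiplicity $4$ and is the limit of all four branches, and Theorem 2 applies with $\nu=4$. The test functions are $(1,1,\pm1,\pm1)$. The source condition of [15] requires a small test function of the form $(a,10a,b,-b)$, which none of these has.

The second problem shows why the generalized solution (2) is used. For integers $a_0,\dots,a_{n-1}$, consider the system in $n$ unknowns

$$x_i^2-x_i=0\quad(i<n),\qquad\sum_{i<n}a_ix_i-a_0=0 .$$

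If $\|F(x)\|\le\varepsilon$, each $x_i$ with $i<n$ lies within $2\varepsilon$ of $0$ or $1$. For $\varepsilon<(1+2\sum|a_i|)^{-1}$, rounding then solves the subset sum problem. So, unless $\mathrm{NP}=\mathrm{RP}$, the factor $\max(1,\|x\|)^{d_i}$ cannot be dropped in part (a) of the Corollary, even for systems known to have a zero.

If the last equation is replaced by $x_n^2+(\sum_{i<n}a_ix_i-a_0)^2=0$, there are no zeros at infinity and all multiplicities are at most two. Part (b) then provides a complex zero, whereas the real zeros again encode subset sum. Thus the use of complex solutions is essential.

The third problem is

$$x_i^2-x_{i+1}=0\quad(i<n),\qquad x_n^2=0 .$$

Its only zero is the origin, of multiplicity $2^n$. The point with coordinates $x_i=2^{-2^{i-1}}$ has residual $2^{-2^n}$, yet its distance from the zero is $1/2$. A small backward error therefore does not by itself give a small distance to the solution, which explains the role of $\nu$ in Theorem 2.

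## 4. CONCLUDING REMARKS

For square complex polynomial systems, the test function and the regularization parameters can be chosen without any knowledge of the solution. With a random test function and geometrically decreasing $\alpha_k$, the method (5)–(7) reaches any prescribed backward error at polynomial expected cost for every system. It tolerates approximate inverses and rounding errors of the stated size.

The constants are large, the working precision grows with $m$, and the ratio $\beta$ depends on the required accuracy. A practical implementation would choose the step and the order adaptively. Theorem 2 is informative only when a substantial share of the $B$ branches ends at finite isolated zeros of moderate multiplicity. This often fails for sparse systems, and our results do not cover the multihomogeneous search problems of [1]. We also do not know whether the random choices can be removed, or whether some other method avoids the polynomial dependence on the multiplicity.
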